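# A Converse to a Sensitivity Result for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Slater's condition, unique and strictly complementary solutions of a linear semidefinite program are differentiable functions of the data. We ask which optimization problems can be rewritten as semidefinite programs that are regular in this sense. We prove that a convex body in $\mathbb R^d$, $d\ge2$, has a semidefinite formulation that is regular for every nonzero linear objective if and only if its boundary is a semialgebraic analytic hypersurface of positive curvature. Blocks of size two then suffice. A second theorem treats convex bodies defined by strongly concave polynomials with independent active gradients. A third theorem needs no convexity. It implies that every compact semialgebraic set has an open dense set of objectives, on each compact subset of which a single semidefinite relaxation is exact and regular. We give no bounds on the size of these programs.

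**Keywords:** Semidefinite representation, sensitivity, strict complementarity, nondegeneracy, active manifold.

## 1 Introduction

This paper concerns the reach of the sensitivity theory for linear semidefinite programs. Freund and Jarre [6] proved that, under Slater's condition, unique and strictly complementary solutions depend differentiably on the data, with derivatives given by a nonsingular linear system; see also Shapiro [18]. We call a program with these hypotheses *regular*. Regularity also makes the Newton system of a primal-dual interior-point method nonsingular at the solution [2], and it implies local linear convergence of the primal-dual hybrid gradient method [10].

Solvable programs with generic data are regular [1]. Many semidefinite programs, however, are reformulations of another problem. Their constraints are structured, and their objectives involve only a few of the variables. Genericity then says nothing, and the auxiliary variables can destroy regularity even when the original problem is well behaved. We ask when this loss can be avoided by a better reformulation.

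Earlier work deals mainly with the existence of a reformulation. Helton and Nie [8, 9] obtained semidefinite representations under curvature assumptions. Scheiderer [17] showed that second-order cones suffice for convex bodies with a semialgebraic analytic boundary of positive curvature. He also showed that some convex semialgebraic sets have no semidefinite representation [15]. For nonconvex polynomial problems, Nie [13] proved finite convergence of the moment hierarchy under the classical optimality conditions and an archimedean assumption. None of these results provides unique primal and dual solutions. Cifuentes, Agarwal, Parrilo and Thomas [5] study the local stability of a given relaxation, and Kaibel and Walter [11] study nondegenerate extensions of polytopes.

Here we characterize the convex bodies that have a formulation that is regular for all nonzero objectives. The curvature condition, known so far as a sufficient condition for representability, turns out to be necessary and sufficient for regular representability. We also take up the observation in [6, Section 4] that strict complementarity rests on smooth active constraint manifolds. We show that, for a compact family of objectives, semialgebraic active manifolds are enough to produce an exact and regular semidefinite relaxation, even for a nonconvex problem.

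Section 2 fixes the notation. Section 3 states the theorems, and Section 4 contains the proofs and two corollaries. Section 5 gives two examples that limit further extensions.

## 2 Notation and known results

Let $\mathcal S$ be a space of real symmetric block-diagonal matrices with fixed block sizes, and let $X\bullet S=\operatorname{trace}(XS)$. Given a linear map $\mathcal A:\mathcal S\to\mathbb R^m$, a vector $b$, and an affine map $\Pi:\mathcal S\to\mathbb R^d$ with linear part $\Pi_0$, we consider for $c\in\mathbb R^d$ the programs

$$(P_c)\qquad \text{minimize } c^T\Pi(X)\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0,$$

$$(D_c)\qquad \text{maximize } b^Ty+c^T\Pi(0)\quad\text{subject to}\quad \mathcal A^*(y)+S=\Pi_0^*(c),\quad S\succeq0.$$

The triple $(\mathcal A,b,\Pi)$ is a *relaxation* of a compact set $F\subset\mathbb R^d$ if the image of the primal feasible set under $\Pi$ contains $F$. It is a *formulation* of $F$ if the image equals $F$. A relaxation is *exact at $c$* if the optimal value of $(P_c)$ is
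$$v(c):=\min_{x\in F}c^Tx .$$
By separation, a relaxation that is exact at all $c$ is a formulation of the convex hull of $F$.

A relaxation is *regular at $c$* if $(P_c)$ and $(D_c)$ satisfy Slater's condition and have unique solutions $X$ and $y,S$, with $X+S\succ0$. It is *nondegenerate at $c$*, in the sense of [1], if $\mathcal A$ is surjective and there are feasible $X$ and $y,S$ with $XS=0$ such that

$$H\in\ker\mathcal A,\ HS=0\ \Rightarrow\ H=0,\qquad \Delta\in\operatorname{range}\mathcal A^*,\ \Delta X=0\ \Rightarrow\ \Delta=0. \tag{1}$$

Nondegeneracy implies uniqueness, since (1) applies to differences of optimal solutions. It also implies Slater's condition. Indeed, if $(P_c)$ had no positive definite feasible point, separation would give a nonzero $\Delta\succeq0$ in the range of $\mathcal A^*$ with $\Delta\bullet X=0$, contrary to (1). The dual case is symmetric. Thus nondegeneracy and $X+S\succ0$ imply regularity. All these properties are invariant under positive scaling of $c$.

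We use two known results. The first is [6, Theorem 1 and Corollary 1]. If a relaxation is regular at $c$, then its solutions are differentiable functions of the objective near $c$, and their derivatives in a direction $e$ satisfy

$$\mathcal A(\dot X)=0,\qquad \mathcal A^*(\dot y)+\dot S=\Pi_0^*(e),\qquad \dot XS+X\dot S=0. \tag{2}$$

The proof in [6] applies the implicit function theorem to a polynomial system, so the solutions are in fact analytic. It carries over unchanged to block-diagonal matrices.

A *Nash manifold* is a semialgebraic analytic embedded submanifold of a Euclidean space. The second result is the Artin–Mazur theorem [3, Theorem 8.4.4]. For a connected Nash manifold $M\subset\mathbb R^d$, there are a nonsingular real algebraic set $V\subset\mathbb R^q$ and a diffeomorphism $\sigma$ from $M$ onto an open subset of $V$ such that $\pi\sigma(x)=x$. Here $\pi$ is the projection onto the first $d$ coordinates.

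A *convex body* is a compact convex set with nonempty interior.

## 3 Three reformulation theorems

**Theorem 1** *For a convex body $K\subset\mathbb R^d$, $d\ge2$, the following are equivalent.*

(a) *$K$ has a formulation that is regular at every $c\neq0$.*

(b) *The boundary of $K$ is a Nash hypersurface whose principal curvatures are all positive.*

*In this case, the formulation can be chosen with $2\times2$ blocks only, or alternatively with a single block.*

When $K$ has corners, regularity must therefore fail for some objectives. Under the assumptions of the next theorem, it need only fail where the original problem lacks strict complementarity.

**Theorem 2** *Let $K=\{x: g_1(x)\ge0,\dots,g_r(x)\ge0\}$ be a convex body, where the $g_i$ are polynomials with negative definite Hessians on $K$. Assume that the gradients of the active constraints are linearly independent at each point of $K$. Then $K$ has a formulation with blocks of size at most two that is nondegenerate at every $c\ne0$. It is regular at $c\neq0$ if and only if, at the minimizer of $c^Tx$ on $K$, all active constraints have positive Lagrange multipliers.*

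Now let $F\subset\mathbb R^d$ be any compact set. We call a Nash manifold $M\subset F$ *active for $c$* if the following conditions hold.

- **(A1)** The function $c^Tx$ has a unique minimizer $x(c)$ on $F$, and $x(c)\in M$.
- **(A2)** Its restriction to $M$ has a positive definite Hessian at $x(c)$.
- **(A3)** There is $\gamma>0$ such that $c^T(x-x_M)\ge\gamma\|x-x_M\|$ for all $x\in F$ near $x(c)$, where $x_M$ is the point of $M$ nearest to $x$.

This is a version of the active manifolds of Lewis [12].

**Theorem 3** *Let $F\subset\mathbb R^d$ be compact, and let $M_1,\dots,M_k\subset F$ be pairwise disjoint connected Nash manifolds. Let $\Omega\subset\mathbb R^d$ be a compact set such that, for each $c\in\Omega$, one of the $M_j$ is active. Then $F$ has a relaxation that is exact and regular at every $c\in\Omega$. It can be chosen with a single block. If $c\mapsto x(c)$ is injective on $\Omega$, it can instead be chosen with blocks of size at most two.*

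**Remark 1** The existence of some formulation with $2\times2$ blocks under condition (b) is due to Scheiderer [17]. The existence of some semidefinite formulation for strongly concave constraints is due to Helton and Nie [8]. The assertions about regularity and nondegeneracy, and the necessity of (b), appear to be new.

**Remark 2** The standard moment relaxations do not give Theorem 3. Consider one of order at least two, in at least two variables, whose solution is the moment matrix of a point $\bar x$. Under strict complementarity, the range of the dual Gram matrix consists of all polynomials of the given degree that vanish at $\bar x$. With $u_i=x_i-\bar x_i$, the identity $u_1^2\cdot u_2^2=(u_1u_2)^2$ then yields further optimal Gram matrices. Such a relaxation is never regular.

**Remark 3** We pass from a factorization of $c^Tx-v(c)$ to a semidefinite program, following Gouveia, Parrilo and Thomas [7]. Writing this function through an integrated Hessian is an idea of [8], and writing it as a positive combination of squared differences is an idea of [16, 17]. The additional steps here make the factorization rigid on both sides at once, and then choose the linear constraints so that both implications in (1) hold.

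## 4 Proofs

We begin with the tools common to the three proofs. Let $\Omega$ be a set of objectives, and let $x(c)$ be a minimizer of $c^Tx$ on $F$. A *factorization* consists of maps $X:F\to\mathcal S$ and $S:\Omega\to\mathcal S$ with positive semidefinite values such that

$$X(x)\bullet S(c)=c^Tx-v(c)\qquad (x\in F,\ c\in\Omega). \tag{3}$$

Let $\mathfrak m$ denote a finite real linear combination of point evaluations, on $F$ or on $\Omega$. It acts entrywise on vector and matrix functions. We call the factorization *rigid* if the following hold for all $\bar c\in\Omega$ and all $\mathfrak m$.

- **(R1)** On $F$: if $\mathfrak m(1)=0$ and $\mathfrak m(X)\,S(\bar c)=0$, then $\mathfrak m(x)=0$ and $\mathfrak m(X)=0$.
- **(R2)** On $\Omega$: if $\mathfrak m(c)=0$ and $\mathfrak m(S)\,X(x(\bar c))=0$, then $\mathfrak m(v)=0$ and $\mathfrak m(S)=0$.

**Lemma 1** *Suppose that a rigid factorization has a $2\times2$ block in which, for every $c\in\Omega$, the matrices $X(x(c))$ and $S(c)$ are positive multiples of*

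$$\begin{bmatrix}1&\varphi\\ \varphi&\varphi^2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\varphi^2&-\varphi\\ -\varphi&1\end{bmatrix} \tag{4}$$

*for some real $\varphi=\varphi(c)$. Then $F$ has a relaxation that is exact and nondegenerate at every $c\in\Omega$. Its solutions are $X(x(c))$ and $S(c)$, with this block repeated and rescaled.*

**Proof.** In $\mathcal E=\mathbb R\times\mathbb R^d\times\mathcal S$, define
$$\mathcal P=\operatorname{span}\{(1,x,X(x)):x\in F\},\qquad \mathcal D=\operatorname{span}\{(v(c),-c,S(c)):c\in\Omega\}.$$
These subspaces are orthogonal by (3). Let $\mathcal R=(\mathcal P\oplus\mathcal D)^\perp$ and $n=\dim\mathcal R$. Write $r_1,\dots,r_n$ for the coordinates of $r\in\mathcal R$ in an orthonormal basis.

Replace the distinguished block of $X$ and of $S$ by $n+1$ copies, each scaled by $(n+1)^{-1/2}$. This preserves (3). To describe subspaces of the enlarged space, we transform the index of the copies by an orthogonal matrix with first row $(n+1)^{-1/2}(1,\dots,1)$. The semidefinite cone is always understood in the original coordinates. The transformation identifies the enlarged space isometrically with the product of $\mathcal E$ and $n$ further $2\times2$ blocks. The spanning vectors of $\mathcal P$ and $\mathcal D$ keep their old values in $\mathcal E$ and vanish in the further blocks.

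With $*$ denoting a free entry, let
$$L=\left\{\left(p+r,\ \begin{bmatrix}0&r_l\\ r_l&*\end{bmatrix}_{l=1,\dots,n}\right):p\in\mathcal P,\ r\in\mathcal R\right\}.$$
Orthogonality and a count of dimensions give
$$L^\perp=\left\{\left(p'-2r,\ \begin{bmatrix}*&r_l\\ r_l&0\end{bmatrix}_{l=1,\dots,n}\right):p'\in\mathcal D,\ r\in\mathcal R\right\}.$$

Fix $c\in\Omega$, and let $(0,\xi,H)\in L$ satisfy $HS(c)=0$. Each copy of the distinguished block of $H$ is a multiple of the first matrix in (4). This remains true after the transformation. The $n$ further blocks have upper left entry zero, so they vanish, and $r=0$. The vector therefore lies in $\mathcal P$, and it is zero by (R1). The same argument with the lower right entries and (R2) applies to $L^\perp$. Hence

$$\begin{aligned}(0,\xi,H)\in L,\quad HS(c)=0\ &\Rightarrow\ \xi=0,\ H=0,\\ (\nu,0,\Delta)\in L^\perp,\quad \Delta X(x(c))=0\ &\Rightarrow\ \Delta=0.\end{aligned} \tag{5}$$

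Write the affine space $\{X:(1,x,X)\in L\text{ for some }x\}$ as $\{X:\mathcal A(X)=b\}$ with $\mathcal A$ surjective. By the first line of (5) with $H=0$, the vector $x$ is an affine function of $X$ on this space. Extend that function to an affine map $\Pi$. Each $X(x)$ is feasible and is mapped to $x$, so we have a relaxation. Moreover,
$$\ker\mathcal A=\{H:(0,\Pi_0H,H)\in L\},\qquad \operatorname{range}\mathcal A^*=\{\Delta:(\nu,0,\Delta)\in L^\perp\text{ for some }\nu\}.$$
Since $(v(c),-c,S(c))\in L^\perp$, the matrix $S(c)-\Pi_0^*(c)$ is orthogonal to $\ker\mathcal A$. Thus $S(c)$ is dual feasible. It is complementary to $X(x(c))$ by (3), which proves exactness. Finally, (5) gives (1). $\square$

**Lemma 2** *Let $Y$ be a compact metric space, $\mathcal U$ a dense linear subspace of $C(Y)$, and $\mathcal C$ an open convex cone in a finite-dimensional space $W$. Every map $\Phi:Y\to\mathcal C$ with coordinates in $\mathcal U$ is a finite sum $\sum_i\kappa_i\Lambda_i$, where $\Lambda_i\in\mathcal C$ and the functions $\kappa_i\in\mathcal U$ are positive on $Y$.*

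**Proof.** Choose finitely many $\Lambda_i\in\mathcal C$ whose convex hull contains $\Phi(Y)$ in its interior. The map $Tt=\sum_it_i\Lambda_i$ is onto $W$. Let $T^+$ be a linear right inverse. For each $y_0\in Y$, there is a positive vector $t_0$ with $Tt_0=\Phi(y_0)$, and $t_0+T^+(\Phi(y)-\Phi(y_0))$ stays positive near $y_0$. A partition of unity gives a continuous positive vector function $t$ with $Tt=\Phi$. If $\tilde t$ has entries in $\mathcal U$ and is close enough to $t$, then $\kappa=\tilde t+T^+(\Phi-T\tilde t)$ has the required properties. $\square$

We also need the following device. Let $U$ be a space of continuous functions on a compact set, with basis $u_1,\dots,u_l$, and let $e\in U$ be positive. For small $\tau>0$, the functions $(e\pm\tau u_i)/(2l)$ are positive, span $U$, and sum to $e$. We call them a *splitting of $e$ in $U$*.

All our matrix blocks have one form. Let $z:F\to\mathbb R^q$ and $w:\Omega\to\mathbb R^q$ satisfy $z(x(c))=w(c)$, and put $\delta=z(x)-w(c)$. For a constant matrix $B$, a term

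$$\kappa(x)\,(B\delta)^T\Lambda(c)\,(B\delta),\qquad \kappa>0,\quad\Lambda\succ0, \tag{6}$$

is the scalar product of the blocks
$$\kappa\begin{bmatrix}1\\Bz\end{bmatrix}\begin{bmatrix}1\\Bz\end{bmatrix}^T\quad\text{and}\quad\begin{bmatrix}-Bw&I\end{bmatrix}^T\Lambda\begin{bmatrix}-Bw&I\end{bmatrix}.$$
At $x=x(c)$ they are strictly complementary. If $B$ has one row, they are then positive multiples of the matrices in (4).

Put $\bar w=w(\bar c)$ and $u=(1,B\bar w)$. Under the hypothesis of (R1), this block of $\mathfrak m(X)$ is a multiple of $uu^T$. Under the hypothesis of (R2), this block of $\mathfrak m(S)$ annihilates $u$. We obtain, respectively,

$$\mathfrak m\big(\kappa B(z-\bar w)\big)=0,\quad\text{and the block of }\mathfrak m(X)\text{ vanishes if }\mathfrak m(\kappa)=0, \tag{7}$$

$$\mathfrak m\big(\Lambda B(w-\bar w)\big)=0,\quad\text{and the block of }\mathfrak m(S)\text{ vanishes if }\mathfrak m(\Lambda)=0. \tag{8}$$

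We first prove Theorem 2, where the construction is simplest.

**Proof of Theorem 2.** Take $F=K$ and $\Omega=\mathbb R^d\setminus\{0\}$, and let $z(x)=x$ and $w(c)=x(c)$. There are multipliers $\mu_i=\mu_i(c)\ge0$, not all zero, with $c=\sum_i\mu_i\nabla g_i(w)$ and $\mu_ig_i(w)=0$. Taylor's formula gives

$$c^Tx-v(c)=\sum_i\mu_i\,g_i(x)+\sum_i\mu_i\,\delta^TQ_i(x,w)\,\delta, \tag{9}$$

where the polynomial matrices
$$Q_i(x,w)=-\int_0^1(1-t)\,\nabla^2g_i\big(w+t(x-w)\big)\,dt$$
are positive definite on $K\times K$. Choose $\eta>0$ such that all $Q_i-\eta I$ are still positive definite there.

Apply Lemma 2 in the variable $x$, with values in a space of $r$-tuples of polynomial matrices in $w$. Apply it again to each resulting tuple, regarded as a function on $K\times\{1,\dots,r\}$. Writing the resulting constant positive definite matrices as sums of rank-one matrices, we obtain
$$Q_i(x,w)-\eta I=\sum_j\kappa_j(x)\,\beta_{ij}(w)\,\ell_j\ell_j^T,$$
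with polynomials $\kappa_j$ and $\beta_{ij}$ that are positive on $K$.

Let $D$ bound the degrees of these polynomials and of the $g_i$. Take a splitting $\{\kappa\}$ of $1$ in the polynomials of degree at most $D$, and a splitting $\{\beta\}$ of $(\eta,\dots,\eta)$ in the $r$-tuples of such polynomials. Then

$$\eta\sum_i\mu_i\|\delta\|^2=\sum_{l,\kappa,\beta}\kappa(x)\Big(\sum_i\mu_i\beta_i(w)\Big)\delta_l^2. \tag{10}$$

The second sum in (9) is now a sum of terms (6) with $2\times2$ blocks. For the first sum, we use scalar blocks $g_i(x)$ and $\mu_i(c)$. This is a factorization.

To prove (R1), apply (7) to the terms of (10). It gives $\mathfrak m(f\cdot(x_l-\bar w_l))=0$ for all $l$ and all polynomials $f$ of degree at most $D$. Expansion about $\bar w$ then shows that $\mathfrak m(f)=f(\bar w)\,\mathfrak m(1)=0$ for all such $f$. In particular, $\mathfrak m$ annihilates $x$, the $g_i$, and all weights $\kappa$ and $\kappa_j$. By (7), $\mathfrak m(X)=0$.

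To prove (R2), apply (8) to the terms of (10). In the same way, it gives $\mathfrak m(\mu_if(w))=f(\bar w)\,\mathfrak m(\mu_i)$ whenever $\deg f\le D$. Hence
$$0=\mathfrak m(c)=\sum_i\mathfrak m(\mu_i)\nabla g_i(\bar w).$$
The scalar blocks give $\mathfrak m(\mu_i)g_i(\bar w)=0$. Since the active gradients are independent, all $\mathfrak m(\mu_i)$ vanish. Thus $\mathfrak m$ annihilates every $\Lambda$, as well as $v=\sum_i\mu_i\nabla g_i(w)^Tw$. By (8), $\mathfrak m(S)=0$.

Lemma 1 gives a relaxation that is exact and nondegenerate at all $c\ne0$, and it is therefore a formulation of $K$. Its $2\times2$ blocks are always strictly complementary. Its scalar blocks are strictly complementary exactly when $g_i(w)+\mu_i>0$ for all $i$. $\square$

**Proof of Theorem 3.** If $F$ is a point, the scalar constraint $X=1$ with constant $\Pi$ suffices. Assume that $F$ has at least two points.

By uniqueness and compactness, $x(\cdot)$ is continuous on $\Omega$. Condition (A3) persists with $\gamma/2$ for nearby objectives, and it forces their minimizers onto the same manifold. The sets $\Omega_j=\{c\in\Omega:x(c)\in M_j\}$ are therefore relatively open. As they partition $\Omega$, they are compact.

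*Step 1: Algebraic coordinates.* Apply the Artin–Mazur theorem to each $M_j$. Pad the resulting algebraic sets with zero coordinates, and append a coordinate with value $j$. Their union $V\subset\mathbb R^q$ is a disjoint union, and we obtain an injective map $\sigma:\bigcup_jM_j\to V$ with $\pi\sigma(x)=x$. By nonsingularity, there are polynomials $h_1,\dots,h_t$ that vanish on $V$ and whose Jacobian $J$ satisfies $\ker J(w)=T_wV$ on $V$.

We may also assume that there is a polynomial matrix $G$ such that

$$\pi^Tc=J(w)^TG(w)\,c\qquad\text{whenever } w\in V\text{ and }\pi^Tc\perp T_wV. \tag{11}$$

Indeed, $J^TJ$ has constant rank on each of the $k$ pieces of $V$. On each piece, the product $e(w)$ of its nonzero eigenvalues is therefore a positive polynomial. The Cayley–Hamilton theorem on the range of $J^TJ$ gives (11) with a polynomial matrix divided by $e$. Interpolation in the last coordinate combines the pieces. Finally, replace $V$ by the graph of $1/e$ and append the equation of this graph to the $h_l$. Then $G$, extended by a zero row, is polynomial.

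Let $N$ be the union of compact neighborhoods of the sets $x(\Omega_j)$ in $M_j$. Define the compact set
$$Y=\{a=(x,z,\rho):\ x\in F,\ z\in\sigma(N),\ \rho=\|x-\pi z\|=\operatorname{dist}(x,N)\}.$$
Put $\theta=(x-\pi z)/\rho$ if $\rho>0$, and $\theta=0$ otherwise, so that $x=\pi z+\rho\theta$. Let $Y_+$ be the closure of the set of pairs $(a,\theta)$ with $\rho>0$. For each $x\in F$, fix one point of $Y$ above it. This makes $z$, $\rho$ and $\theta$ functions on $F$, which need not be continuous.

Let $w(c)=\sigma(x(c))$. This map is continuous, and $z(x(c))=w(c)$. Denote by $\mathcal B$ the space of functions $c^T\beta(w(c))$ on $\Omega$, where $\beta$ is a polynomial map, and by $\mathcal B_D$ its subspace with $\deg\beta\le D$. For two distinct points $x',x''\in F$, the function
$$\varepsilon(c)=c^T(x'+x''-2\pi w(c))$$
belongs to $\mathcal B_1$ and is positive by (A1).

*Step 2: A positive representation.* Write $s=c^Tx-v(c)$ and $\delta=z-w$. A *representation* is a pair of a symmetric polynomial matrix $Q(a,w,c)$ and a polynomial $p(a,\theta,w,c)$, both linear in $c$, such that

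$$s=\delta^TQ\,\delta+\rho\,p\qquad(a\in Y,\ c\in\Omega,\ w=w(c)). \tag{12}$$

We claim that some representation has $Q\succ0$ on $Y\times\Omega$ and $p>0$ on $Y_+\times\Omega$.

There are symmetric polynomial matrices $R_l(z,w)$ with
$$0=h_l(z)-h_l(w)=\nabla h_l(w)^T\delta+\delta^TR_l\,\delta\qquad(z,w\in V).$$
Optimality gives $\pi^Tc\perp T_wV$, and $s=c^T\pi\delta+\rho\,c^T\theta$. By (11), one representation is
$$Q_0=-\sum_l\big(G(w)c\big)_lR_l,\qquad p_0=c^T\theta.$$
With $n_l=\nabla h_l(w)+R_l\delta$, each of the three pairs

$$\Big(\sum_ln_ln_l^T,\ 0\Big),\qquad\big(\|\delta\|^2I-\delta\delta^T,\ 0\big),\qquad\big(-\rho I,\ \|\delta\|^2\big) \tag{13}$$

contributes zero to (12). We may add them to a representation with coefficients in $\mathcal B$.

Fix $a\in Y$ and $w\in w(\Omega)$. We first achieve positivity on the compact fiber over $(a,w)$. This means $Q\succ0$ for all $c\in\Omega$ with $w(c)=w$, and $p>0$ for these $c$ and all $\theta$ with $(a,\theta)\in Y_+$.

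Suppose that $z=w$. For $z'\in\sigma(N)$ near $w$, condition (A2) bounds $c^T\pi(z'-w)$ below by a positive multiple of $\|z'-w\|^2$. Letting $z'\to w$ in (12) shows that $Q_0$ is positive definite on $T_wV$. At $z=w$, the first matrix in (13) is $J^TJ$, whose kernel is $T_wV$. Adding the first pair with coefficient $\tau\varepsilon$, for large $\tau$, makes $Q$ positive definite on the fiber.

In this case $p_0$ is already positive. If $\rho>0$, then $\rho p_0=s>0$ by (A1). If $\rho=0$, then $x=x(c)$. Near this point, the nearest points in $N$ and in the active manifold coincide. Passing to the limit in (A3) gives $c^T\theta\ge\gamma$ for all $(a,\theta)\in Y_+$.

Suppose next that $z\ne w$. Then $x\ne x(c)$, so $s>0$. If $\rho=0$, add the third pair with coefficient $\tau\varepsilon$, for large $\tau$. This makes $p$ positive and leaves $\delta^TQ\delta=s$. If $\rho>0$, then $\theta$ is determined by $a$, and $s$ and $p_0$ are linear functions of $c$ on the fiber. Add the third pair with the linear coefficient that gives $p=s/(2\rho)$ on the fiber. Then $\delta^TQ\delta=s/2$. In both cases $\delta^TQ\delta>0$, and adding the second pair with a large multiple of $\varepsilon$ makes $Q$ positive definite.

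By compactness, each representation so obtained remains positive over a neighborhood of $(a,w)$. Combine finitely many of them by a continuous partition of unity on $Y\times w(\Omega)$. Then replace the weights by close polynomial approximations in $(a,w)$ whose sum is exactly one. This preserves (12) and positivity, and proves the claim.

*Step 3: A rigid factorization.* Choose $\eta>0$ such that $Q-\eta\varepsilon I\succ0$ and $p-\eta\varepsilon>0$ on the same sets. Lemma 2, applied to polynomials on $Y$ and on $Y_+$, gives
$$Q-\eta\varepsilon I=\sum_i\kappa_i(a)\Lambda_i(c),\qquad p-\eta\varepsilon=\sum_j\kappa_j'(a,\theta)\lambda_j(c).$$
Here $\kappa_i$ and $\kappa'_j$ are positive polynomials, the matrices $\Lambda_i\succ0$ have entries in $\mathcal B$, and the $\lambda_j\in\mathcal B$ are positive. If $Y_+$ is empty, then $\rho\equiv0$, and all terms with a factor $\rho$ are omitted.

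If $x(\cdot)$ is injective, then $\mathcal B$ is dense in $C(\Omega)$, because it contains $\varepsilon f(w)$ for every polynomial $f$. Lemma 2 then writes each $\Lambda_i$ as a sum of matrices $\lambda(c)\ell\ell^T$ with positive $\lambda\in\mathcal B$. In this case we may use terms (6) in which $B$ has one row.

Substituting $x=\pi z+\rho\theta$ gives $\kappa_i=f_i(z)+\rho\,f_i'(z,\rho,\theta)$ with polynomials $f_i,f_i'$. Choose $D\ge1$ so that these have degree at most $D$ and all the functions of $c$ in our decompositions lie in $\mathcal B_D$. Take

- a splitting $\{\kappa\}$ of $1$ in the polynomials in $z$ of degree at most $D$ on $\sigma(N)$;
- a splitting $\{\kappa'\}$ of $1$ in the polynomials in $(z,\rho,\theta)$ of degree at most $D$ on $Y_+$;
- a splitting $\{\lambda\}$ of $\eta\varepsilon$ in $\mathcal B_D$.

Then (12) becomes

$$s=\sum_i\kappa_i\,\delta^T\Lambda_i\delta+\sum_{l,\kappa,\lambda}\kappa\,\lambda\,\delta_l^2+\sum_j(\rho\kappa_j')\,\lambda_j+\sum_{\kappa'}(\rho\kappa')(\eta\varepsilon). \tag{14}$$

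The first two sums consist of terms (6). The last two give scalar blocks. At $x=x(c)$ we have $\rho=0$, so every block is strictly complementary.

For (R1), the scalar blocks of $S(\bar c)$ are positive, so those of $\mathfrak m(X)$ vanish. The last sum in (14) then gives $\mathfrak m(\rho f')=0$ for every polynomial $f'(z,\rho,\theta)$ of degree at most $D$. By (7), the second sum gives $\mathfrak m(f(z))=f(\bar w)\,\mathfrak m(1)=0$ for $\deg f\le D$. Hence $\mathfrak m$ annihilates $x=\pi z+\rho\theta$ and all weights $\kappa_i$ and $\kappa$. By (7), $\mathfrak m(X)=0$.

For (R2), the second sum and (8) give $\mathfrak m(\lambda\cdot(w_l-\bar w_l))=0$ for all $\lambda\in\mathcal B_D$ and all $l$. Expansion about $\bar w$ yields
$$\mathfrak m\big(c^T\beta(w)\big)=\mathfrak m(c)^T\beta(\bar w)=0\qquad(\deg\beta\le D).$$
Thus $\mathfrak m$ vanishes on $\mathcal B_D$. This space contains $v=c^T\pi w$, the scalar blocks of $S$, and the entries of every $\Lambda$. By (8), $\mathfrak m(S)=0$.

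Lemma 1 now gives a relaxation that is exact, nondegenerate and strictly complementary on $\Omega$. It is therefore regular on $\Omega$.

*Step 4: A single block.* Let the variable be a full symmetric matrix, and apply the previous constraints and $\Pi$ to its block-diagonal part. For each two distinct nonscalar blocks $i,j$, require in addition that the upper left entry of the off-diagonal block $X_{ij}$ be zero. The image under $\Pi$ is unchanged, and the previous primal and dual solutions remain feasible and strictly complementary.

It remains to check (1). The diagonal blocks of $H$ and $\Delta$ vanish as before. The range of the $i$th nonscalar block of the solution $X$ is spanned by a vector $u_i$ with first entry one. If $HS=0$, then $H_{ij}$ is zero when one of the two blocks is scalar, and is a multiple of $u_iu_j^T$ otherwise. The added constraint makes this multiple zero. An off-diagonal block $\Delta_{ij}$ can be nonzero only between nonscalar blocks, and only in its upper left entry. Since $\Delta_{ij}u_j=0$, it vanishes. $\square$

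**Proof of Theorem 1.** Assume (b). Apply Theorem 3 with $F=M_1=\partial K$ and with $\Omega$ the unit sphere. Positive curvature gives (A1) and (A2), and (A3) is trivial. The map $x(\cdot)$ is injective, and $\rho\equiv0$, so the version with small blocks has only $2\times2$ blocks. Either version is exact for all objectives and is therefore a formulation of $K$.

Conversely, assume (a). The minimizer $x(c)=\Pi(X(c))$ is unique, and it is analytic on $\mathbb R^d\setminus\{0\}$. Suppose that its derivative at $c$ in a direction $e$ is zero. By (2),
$$\dot X\bullet\dot S=e^T\Pi_0(\dot X)=0.$$
In a common eigenbasis, write $X=\operatorname{diag}(X_1,0)$ and $S=\operatorname{diag}(0,S_2)$ with $X_1,S_2\succ0$. As in [6], the last equation of (2) gives
$$\dot S_{11}=0,\qquad \dot X_{22}=0,\qquad \dot X_{12}=-X_1\dot S_{12}S_2^{-1}.$$
Therefore
$$0=\dot X\bullet\dot S=-2\,\big\|X_1^{1/2}\dot S_{12}S_2^{-1/2}\big\|_F^2,$$
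and $\dot S_{12}=0$. For small $|t|$, the matrix $S+t\dot S$ is positive semidefinite, feasible for $(D_{c+te})$, and complementary to $X$. We have shown that

$$x'(c)\,e=0\quad\Rightarrow\quad x(c+te)=x(c)\ \text{ for small }|t|. \tag{15}$$

Suppose that such an $e$ is not a multiple of $c$. By (15) and homogeneity, $x(\cdot)$ is constant on an open subset of the punctured plane spanned by $c$ and $e$. That punctured plane is connected, so analyticity gives $x(-c)=x(c)$. Then $c^Tx$ is constant on $K$, which is impossible for a convex body.

Consequently, $x(\cdot)$ is an immersion of the unit sphere. Its image is $\partial K$, since every boundary point has a supporting hyperplane. It is also injective. Indeed, two distinct unit vectors with the same minimizer cannot be opposite, and $x(\cdot)$ would be constant on the segment between them, which we have just excluded.

Thus $\partial K$ is an analytic hypersurface. It is semialgebraic by the Tarski–Seidenberg theorem. Its Gauss map, for the inner normal, is the inverse of $x(\cdot)$ and hence a diffeomorphism. The principal curvatures are therefore nonzero, and they are positive by convexity. $\square$

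The hypotheses of Theorem 3 hold in two broad situations. The first rests on the generic existence of active manifolds, which is essentially due to Bolte, Daniilidis and Lewis [4]. We include a proof of the form that we need.

**Corollary 1** *For every nonempty compact semialgebraic set $F\subset\mathbb R^d$, there is an open dense semialgebraic set $\mathcal O\subset\mathbb R^d$ with the following property. For each compact $\Omega\subset\mathcal O$, some relaxation of $F$ is exact and regular at all $c\in\Omega$. In particular, for every $\epsilon>0$, some relaxation is exact and regular for all but an $\epsilon$-fraction of the unit objectives.*

**Proof.** The function $v$ is concave and semialgebraic. On an open dense semialgebraic set, it is analytic with a Hessian of locally constant rank. There the minimizer is unique and equals $x(c)=\nabla v(c)$. Let $U_i$ be the finitely many connected components of this set, and let $d_i$ be the rank on $U_i$. Then $x(U_i)$ has dimension $d_i$.

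Partition $\bigcup_ix(U_i)\subset F$ into finitely many connected Nash manifolds $M_j$, so that each $x(U_i)$ is a union of some of them [3, Section 9.1]. Let $\mathcal O$ be the union of the interiors of the sets $\{c\in U_i:x(c)\in M_j\}$. It is open, dense and semialgebraic. On each of these interiors, $x(\cdot)$ is a submersion into $M_j$, because $\dim M_j\le d_i$.

Fix $c\in\mathcal O$ with $x(c)\in M=M_j$. For some $\alpha>0$, all small $e$, and all $x\in F$,
$$(c+e)^Tx\ge v(c+e)\ge v(c)+e^Tx(c)-\alpha\|e\|^2.$$
Taking $e=-(x-x(c))/(2\alpha)$ gives $c^Tx-v(c)\ge\|x-x(c)\|^2/(4\alpha)$ near $x(c)$. This proves (A2).

For (A3), let $x\in F$ be near $x(c)$ with $x\ne x_M$, and put $\theta=(x-x_M)/\|x-x_M\|$. Since $x(\cdot)$ is a submersion, $x_M=x(\tilde c)$ for some $\tilde c$ that tends to $c$ as $x\to x(c)$. In a fixed small ball around $c$, the fiber of $x(\cdot)$ over $x_M$ is a closed submanifold. By symmetry of the Hessian of $v$, its tangent space is everywhere $(T_{x_M}M)^\perp$. Within the ball, the fiber therefore contains $\tilde c+(T_{x_M}M)^\perp$.

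It follows that $x_M$ is also optimal for $\tilde c-\tau\theta$, with a fixed $\tau>0$. Comparison with $x$ gives $\tilde c^T\theta\ge\tau$. Hence $c^T\theta\ge\tau/2$ for $x$ close to $x(c)$, and Theorem 3 applies.

For the last assertion, note that the complement of $\mathcal O$ has measure zero. Choose $\Omega$ of standard Gaussian measure at least $1-\epsilon$, and rescale its elements. $\square$

**Corollary 2** *Let $F$ be a compact set defined by finitely many polynomial equations and weak inequalities, let $f:\mathbb R^d\to\mathbb R^p$ be a polynomial map, and let $\Omega\subset\mathbb R^p$ be compact. Assume that, for each $c\in\Omega$, the function $c^Tf$ has a unique global minimizer on $F$. Assume also that linear independence of the active gradients, strict complementarity and the second-order sufficient condition hold there. Then the graph of $f$ over $F$ has a relaxation that is exact and regular at $(0,c)$ for all $c\in\Omega$.*

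**Proof.** Passing to the graph preserves the assumptions, so we may assume that the objectives are linear. For each index set, consider the points of $F$ that have this active set and independent active gradients. Let the $M_j$ be the connected components of these sets. They are disjoint Nash manifolds, and (A1) and (A2) hold by assumption.

Let $x\in F$ tend to $x(c)\in M$, and put $u=x-x_M$. Each active constraint $g_i$ vanishes at $x_M$, so $g_i(x)=\nabla g_i(x(c))^Tu+o(\|u\|)$. Since $u$ is a combination of the active gradients at $x_M$, we obtain
$$\|u\|=O\Big(\sum_ig_i(x)\Big),\qquad c^Tu=\sum_i\mu_ig_i(x)+o(\|u\|).$$
Here the sums run over the active inequalities, whose multipliers $\mu_i$ are positive. This proves (A3), and Theorem 3 applies. $\square$

## 5 Discussion

The word "relaxation" in Theorem 3 cannot be replaced by "formulation of the convex hull", since a formulation need not exist [15]. The following examples show two further limits. Both concern sets that do have semidefinite formulations.

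**Example 1** Let $K=\{x\in\mathbb R^2:|x_1|^{4/3}+|x_2|^{4/3}\le1\}$. The minimizer has the components
$$x_i(c)=-\,c_i^3\,(c_1^4+c_2^4)^{-3/4},$$
and it is analytic at all $c\ne0$. At $c=(1,0)$, its derivative in the direction $(0,1)$ is zero, although the minimizer moves. The proof of (15) uses regularity only at $c$, so no formulation of $K$ is regular at this objective. Analytic dependence of the solution on the objective is therefore not enough for a regular formulation.

**Example 2** The compactness of $\Omega$ in Theorem 3 cannot be dropped. Let
$$K=\Big\{x\in\mathbb R^3:\ \sqrt{(x_1\pm x_3)^2+x_2^2}\le2x_3\ \text{ for both signs},\quad x_3\le1\Big\}.$$
This is a truncated cone over the intersection of two discs. Let $K^*$ be the cone of objectives that are minimized at the origin. The manifold $\{0\}$ is active for every $c$ in the interior of $K^*$.

Suppose that a relaxation is exact on this whole interior and regular at one of its points $\bar c$, with solution $\bar X$. Any feasible matrix above the origin is optimal for $\bar c$, so $\Pi(\bar X)=0$. Hence $\bar X$ is optimal exactly for $c\in K^*$. By Slater's condition, $K^*$ consists of those $c$ for which $\Pi_0^*(c)+\operatorname{range}\mathcal A^*$ contains some $S\succeq0$ with $S\bar X=0$.

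Dual uniqueness and strict complementarity at $\bar c$ imply that the range of $\mathcal A^*$ contains no nonzero $\Delta$ with $\Delta\bar X=0$. Since $K^*$ spans $\mathbb R^3$, the two linear conditions on $S$ determine it as a linear function of $c$. Therefore $K^*=\{c:S(c)\succeq0\}$. Every face of such a set is exposed [14]. But the section $c_3=1$ of $K^*$ is the convex hull of two ellipses, and the endpoints of its two boundary segments are not exposed. This is a contradiction.

Thus every formulation of $K$ fails to be regular on a whole open set of objectives, although the minimizer is constant there. By Theorem 3, each compact subset of these objectives still has an exact and regular relaxation.

Our constructions rely on compactness and polynomial approximation. They do not bound the size of the resulting programs, and we leave open how large a regular formulation must be.

## References

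[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, Complementarity and nondegeneracy in semidefinite programming, Mathematical Programming 77 (1997) 111–128.

[2] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, SIAM Journal on Optimization 8 (1998) 746–768.

[3] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer-Verlag, Berlin, 1998.

[4] J. Bolte, A. Daniilidis and A.S. Lewis, Generic optimality conditions for semialgebraic convex programs, Mathematics of Operations Research 36 (2011) 55–70.

[5] D. Cifuentes, S. Agarwal, P.A. Parrilo and R.R. Thomas, On the local stability of semidefinite relaxations, Mathematical Programming 193 (2022) 629–663.

[6] R.W. Freund and F. Jarre, A sensitivity result for semidefinite programs, Operations Research Letters 32 (2004) 126–132.

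[7] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, Mathematics of Operations Research 38 (2013) 248–264.

[8] J.W. Helton and J. Nie, Semidefinite representation of convex sets, Mathematical Programming 122 (2010) 21–64.

[9] J.W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, SIAM Journal on Optimization 20 (2009) 759–791.

[10] X. Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035, 2026.

[11] V. Kaibel and M. Walter, Simple extensions of polytopes, Mathematical Programming 154 (2015) 381–406.

[12] A.S. Lewis, Active sets, nonsmoothness, and sensitivity, SIAM Journal on Optimization 13 (2002) 702–725.

[13] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Mathematical Programming 146 (2014) 97–121.

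[14] M. Ramana and A.J. Goldman, Some geometric results in semidefinite programming, Journal of Global Optimization 7 (1995) 33–50.

[15] C. Scheiderer, Spectrahedral shadows, SIAM Journal on Applied Algebra and Geometry 2 (2018) 26–44.

[16] C. Scheiderer, Second-order cone representation for convex sets in the plane, SIAM Journal on Applied Algebra and Geometry 5 (2021) 114–139.

[17] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv preprint, 2025.

[18] A. Shapiro, First and second order analysis of nonlinear semidefinite programs, Mathematical Programming 77 (1997) 301–320.
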